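\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Placement of primary control beyond first-order perturbation theory: algorithms and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grids with a large share of inverter-based generation must make the best use of limited amounts of inertia and primary control. Pagnier and Jacquod derived sorting rules that place these resources optimally, to first order in their inhomogeneity, against a quadratic measure of the frequency transient after a power loss. Here we ask how close an efficient algorithm can come to the true, global optimum. We consider the linearized lossless swing equations with fixed inertia and fixed total damping, and let each damping ratio deviate from the mean by a fixed fraction $g\le1/2$. With uniform inertia and equal, equiprobable faults, sorting has a worst-case relative error of order $g^2$. From an exact formula for the second variation of the measure, we obtain an algorithm with error $O(g^6)$ on every network, which for fixed $g$ runs in polynomial time. For small $g$, we prove that an error below a constant times $g^6$ is NP-hard to achieve. For general fault weights the optimal order is $g^4$, provided the weighted faults are not much milder than an average fault. For an unrestricted single fault it is $g^2$. With a uniform damping ratio, we also solve the inertia placement problem exactly.
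\end{abstract}

\section{Introduction}

As synchronous generators are retired, inertia and primary control become services that an operator must procure and locate. Their location affects the frequency oscillations that follow the loss of a plant. The dependence is hard to analyze, because the network modes couple as soon as the ratio of damping to inertia varies from bus to bus.

Closed formulas for quadratic performance measures are known when that ratio is uniform~\cite{PM,TJ}, or when disturbances are proportional to damping~\cite{PBD,Wang}. Outside these cases there are two-sided bounds~\cite{PBD,Wang}, a robustness analysis~\cite{PM} and numerical allocation schemes~\cite{JS,Kra}. In vibration theory, a related cost has a known global minimizer when the whole damping matrix is free~\cite{Cox}, whereas here it is diagonal and subject to a budget. The work closest to ours is that of Pagnier and Jacquod~\cite{PJ}. They expand the measure to first order about a homogeneous grid. Their Theorems~1 and~2 then place inertia and primary control by sorting the buses according to their sensitivities. They give no error bound and leave higher orders for future work. We know of no later result that improves the order of accuracy for this problem.

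In this paper we replace the expansion by exact identities. Energy balance can be used both where the frequency is measured and, by reciprocity, where the fault occurs. Used on both sides, it shows that the measure is convex in the damping up to a small defect, which we bound independently of the size and the spectral gaps of the network. Our main results are Theorems~\ref{thm:control} and~\ref{thm:hard}. The table summarizes them for uniform inertia, the setting of~\cite[Theorem~2]{PJ}. It lists worst-case relative errors with respect to the global optimum, where $g$ is the allowed relative deviation of the damping ratios. The parameter $\chi$, defined in \eqref{eq:kappa}, compares an average fault with the weighted ones. A single fault of at least average severity has $\chi\le1$.
\begin{center}
\begin{tabular}{l|c|c|c}
Faults & Sorting rule of~\cite{PJ} & Polynomial time (fixed $g\le1/2$) & NP-hard (small $g$)\\\hline
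equal and equiprobable & $\Theta(g^2)$ & $O(g^6)$ & $c_0g^6$\\
any weights with $\chi\le2$ & $\Theta(g^2)$ & $O(g^4)$ & $c_0g^4$\\
any single fault & $\Theta(g^2)$ & $O(g^2)$, by sorting & $c_0g^2$
\end{tabular}
\end{center}
Theorem~\ref{thm:control} also allows any fixed inertia profile. Its algorithm combines two known devices, the Frank--Wolfe iteration~\cite{FW} and enumeration over a few nonconvex directions~\cite{Vav}. What is new is the curvature bound behind the guarantee, and the proof that the resulting orders cannot be improved.

Section~\ref{sec:hom} defines the measure and evaluates it for a uniform damping ratio. Section~\ref{sec:inhom} derives its second variation for inhomogeneous ratios. The placement theorems are in Section~\ref{sec:opt}, two solvable examples in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}. The Appendix contains the hardness proofs.

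\section{Homogeneous damping ratio}\label{sec:hom}

We use the model of~\cite{PJ}, the linearized swing equations on $N\ge2$ buses,
\begin{equation}
M\dot\omega+D\omega=\delta P-L\,\delta\theta,\qquad \omega=\delta\dot\theta .
\end{equation}
Here $M=\diag(m_i)$ and $D=\diag(d_i)$ are positive definite, and $L$ is the Laplacian of a connected graph with nonnegative weights. Put $\Gamma=M^{-1}D$, $L_M=M^{-1/2}LM^{-1/2}$ and $\pi_i=m_i/\sum_jm_j$. The matrix $L_M$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_\alpha$. We write $u=u_1=(\sqrt{\pi_i})_i$ and $\Pi=I-uu\T$. A dagger denotes the pseudoinverse, $\circ$ the entrywise product, and $e_b$ the unit vector of bus $b$.

\subsection{Performance measure}

The grid starts at rest and a power step $\delta P_b$ occurs at bus $b$. The measure of this fault and the vulnerability of the grid are~\cite{PJ}
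\begin{equation}
\mathcal M_b=\int_0^\infty\sum_im_i\Big(\omega_i-\sum_j\pi_j\omega_j\Big)^2dt,\qquad \V=\sum_b\eta_b\mathcal M_b ,
\end{equation}
with weights $\eta_b\ge0$. A single fault is the case of one nonzero weight. We set
\[
\Sigma=\sum_b\eta_b\delta P_b^2>0,\quad p_b=\frac{\eta_b\delta P_b^2}{\Sigma},\quad w_b=\frac{\eta_b\delta P_b^2}{m_b},\quad W=\diag(w_b),\quad \bar w=u\T Wu .
\]
For transfer matrices $K_1,K_2$ and a real symmetric $W$, let
\[
\ip{K_1}{K_2}_W=\frac1{2\pi}\,{\rm Re}\int_{\mathbb R}\tr\big[K_1(i\nu)^*K_2(i\nu)W\big]d\nu,\qquad \|K\|_W^2=\ip KK_W .
\]
The subscript is dropped when $W=I$, and $|\cdot|$ is the Euclidean or operator norm. We call a rational matrix \emph{stable} if it is strictly proper and has no pole with ${\rm Re}\,s\ge0$.

Let $G(s)=(s^2+s\Gamma+L_M)^{-1}=G(s)\T$. Each pole solves $s^2+s\,x^*\Gamma x+x^*L_Mx=0$ for a unit vector $x$, so it is zero or has negative real part. Near zero, a Schur complement gives $G=uu\T/(s\,u\T\Gamma u)+O(1)$. Hence $\Pi G$, $G\Pi$ and $R\equiv sG$ are stable. The Laplace transform of $M^{1/2}\omega$ is $GM^{-1/2}\delta P$, and Parseval's identity gives
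\begin{equation}\label{eq:V}
\V=\|\Pi G\|_W^2 .
\end{equation}

\subsection{Exact value for arbitrary inertia}

The following energy balance is classical. Equation \eqref{eq:V0} is the spectral formula~\cite[Eq.~(16)]{PJ} written in bus coordinates.

\begin{proposition}\label{prop:energy}
For any positive damping ratios and any real $q\perp u$,
\begin{equation}\label{eq:energy}
\|\Gamma^{1/2}Gq\|^2=\tfrac12q\T L_M^\dagger q=\tfrac12(M^{1/2}q)\T L^\dagger M^{1/2}q .
\end{equation}
For $\Gamma=\gamma I$, the vulnerability equals
\begin{equation}\label{eq:V0}
\V_0=\frac{\Sigma}{2\gamma}\sum_bp_b\varrho_b,\qquad \varrho_b=(e_b-\pi)\T L^\dagger(e_b-\pi).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $x$ solve $\ddot x+\Gamma\dot x+L_Mx=q$ from rest. The transform of $\dot x$ is $Gq$, which is stable, so $\dot x\to0$ and $L_Mx\to q$. The energy $\frac12|\dot x|^2+\frac12(L_Mx-q)\T L_M^\dagger(L_Mx-q)$ decreases at the rate $\dot x\T\Gamma\dot x$. This gives the first equality. The second holds because $y=M^{1/2}L^\dagger M^{1/2}q$ solves $L_My=q$. For $\Gamma=\gamma I$ we have $\Pi G=G\Pi$, and we take $q=\Pi e_b/\sqrt{m_b}$, for which $M^{1/2}q=e_b-\pi$.
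\end{IEEEproof}

We call $\varrho_b$ the severity of a fault at $b$. The weights enter our guarantees through two numbers,
\begin{equation}\label{eq:kappa}
\kappa=\frac{w_{\max}-w_{\min}}{w_{\max}+w_{\min}},\qquad
\chi=\frac{\sum_b\pi_b\varrho_b}{\sum_bp_b\varrho_b}=\frac{\bar w\tr L_M^\dagger}{\tr(WL_M^\dagger)} .
\end{equation}
Note that $\chi\le w_{\max}/w_{\min}$. Uniform inertia with equal, equiprobable faults gives $\kappa=0$ and $\chi=1$. A single fault gives $\kappa=1$.

\section{Inhomogeneous damping ratios}\label{sec:inhom}

\begin{assumption}\label{ass}
The inertias are fixed, and $d_i=\gamma m_i(1+ga_i)$ with $0<g\le1/2$. The placement $a$ is \emph{admissible}, meaning that $|a_i|\le1$ and $\sum_i\pi_ia_i=0$.
\end{assumption}

The last condition fixes the total damping. We choose the unit of time so that $\gamma=1$. Then $\Gamma=I+E$ with $E=g\diag(a)$ and $Eu\perp u$. Given admissible $a$ and $\tilde a$, we put $v=\tilde a-a$ and $A=g\diag(v)$, so that $|A|\le2g$ and $Au\perp u$. Primes denote derivatives in $t$ along the segment $a+tv$, $0\le t\le1$, and $E,\Gamma,G,R$ are evaluated at the running point. In the proofs of this section we scale the weights so that $\V_0=1$.

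\subsection{Resolvent identities and uniform bounds}

On the imaginary axis $R^{-1}+R^{-*}=2\Gamma$, hence $R+R^*=2R^*\Gamma R$. It follows that
\begin{equation}\label{eq:U}
U=2\Gamma^{1/2}R\Gamma^{1/2}-I\ \text{ is unitary},\qquad |\Gamma^{1/2}R\Gamma^{1/2}|\le1 ,
\end{equation}
and that $2R^*\Gamma G\Pi=G\Pi-(\Pi G)^*$. For stable $K$, closing the contour to the right gives $\ip{(\Pi G)^*}{K}=0$. This proves the first of the identities
\begin{equation}\label{eq:adj}
2\ip{\Gamma G\Pi}{RK}=\ip{G\Pi}{K},\qquad 2\ip{\Pi G\Gamma}{KR}=\ip{\Pi G}{K},
\end{equation}
and the second is its transpose.

Let $h=1/(s+1)$. Applying $G$ to $(s^2+s\Gamma+L_M)u=s(s+1)u+sEu$ shows that
\begin{equation}\label{eq:X}
X\equiv G-\frac hs\,uu\T=G\Pi-hGEuu\T .
\end{equation}
Thus $X$ is stable and symmetric, $\Pi X=\Pi G$, and
\begin{equation}\label{eq:uX}
u\T X=-hu\T EG=-hu\T E\Pi X,\qquad (uu\T+E)X=(I-huu\T)EX .
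\end{equation}
On the imaginary axis, $|h|\le1$ and $|I-huu\T|\le1$. From $X'=G'=-RAG=-GAR$ we get
\begin{equation}\label{eq:der}
X'=Y+Z,\quad Y=-RAX,\quad Z=-hGAuu\T,\qquad X''=-2RAX'=-2X'AR ,
\end{equation}
and $X'''=-3RAX''$. The term $Z$ couples the center of inertia to the other modes. It is controlled by
\begin{equation}\label{eq:zeta}
\zeta(v)^2=\frac{\bar w}{2\V_0}\sum_{\alpha>1}\frac{c_\alpha(v)^2}{\lambda_\alpha},\qquad c_\alpha(v)=u_\alpha\T(v\circ u).
\end{equation}

\begin{proposition}\label{prop:bounds}
Under Assumption~\ref{ass}, $\zeta(v)\le\max_i|v_i|$ whenever $\sum_i\pi_iv_i=0$. Moreover, with an absolute implied constant,
\[
\tfrac2{15}\V_0\le\V\le\tfrac92\V_0,\qquad \tfrac12|\V''|\le320g^2\V_0,\qquad \V'''=O(g^3\V_0).
\]
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:energy}, $\zeta(v)^2=\frac\Sigma2(v\circ\pi)\T L^\dagger(v\circ\pi)$. Delete row and column $b$ of $L$, invert, and pad with zeros to get a matrix $K_b$. Its entries are nonnegative, and its quadratic form agrees with that of $L^\dagger$ on vectors of zero sum. Therefore
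$(v\circ\pi)\T L^\dagger(v\circ\pi)\le\max_iv_i^2\;\pi\T K_b\pi=\max_iv_i^2\;\varrho_b$.
Averaging with the weights $p_b$ proves the first claim.

Equations \eqref{eq:energy}, \eqref{eq:X} and \eqref{eq:der} now give
\begin{equation}\label{eq:sizes}
\|\Gamma^{1/2}G\Pi\|_W=1,\qquad \|\Gamma^{1/2}Xuu\T\|_W\le g,\qquad \|\Gamma^{1/2}Z\|_W\le g\zeta(v)\le2g .
\end{equation}
Consequently
\begin{equation}\label{eq:sizes2}
1-g\le\|\Gamma^{1/2}X\|_W\le1+g,\qquad \|\Gamma^{-1/2}AX\|_W\le6g .
\end{equation}
By \eqref{eq:uX}, $\V\le\|X\|_W^2\le(1+g^2)\V$, and the bounds on $\V$ follow. By \eqref{eq:U} and \eqref{eq:der}, the $W$-norms of $\Gamma^{1/2}X'$, $\Gamma^{1/2}X''$ and $\Gamma^{1/2}X'''$ are at most $8g$, $64g^2$ and $768g^3$. Differentiating \eqref{eq:V} gives the remaining bounds.
\end{IEEEproof}

\subsection{Second variation}

For a real number $\tau$, split the weights as $W=\tau\Gamma+W_1$, and write $\ip\cdot\cdot_1$ for $\ip\cdot\cdot_{W_1}$. The matrix $W_1$ may be indefinite.

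\begin{proposition}[Exact second variation]\label{prop:second}
Under Assumption~\ref{ass}, for every $\tau$,
\begin{equation}\label{eq:second}
\tfrac12\V''=\|\Pi X'\|_W^2+\tau\|\Pi X'\|_\Gamma^2+\ip{Y}{\Gamma Y}_1-\ip{AX}{Z}_1+\ip{T}{AX'}_1 ,
\end{equation}
where $T=(I-2R^*\Gamma)Xuu\T+2R^*(uu\T+E)X$.
\end{proposition}
\begin{IEEEproof}
We have $\frac12\V''=\|\Pi X'\|_W^2+\tau\ip{\Pi X}{\Pi X''}_\Gamma+\ip{\Pi X}{X''}_1$. The second identity in \eqref{eq:adj}, together with $\Pi XA=-\Pi X'R^{-1}$, gives
\begin{equation}\label{eq:input}
\ip{\Pi X}{\Pi X''}_\Gamma=-\ip{\Pi XA}{\Pi X'}=\ip{\Pi X'R^{-1}}{\Pi X'}=\|\Pi X'\|_\Gamma^2 .
\end{equation}
The last step uses that $\Gamma$ is the Hermitian part of $R^{-1}$. Next, write
$\Pi X=\Gamma G\Pi+\Gamma Xuu\T-(uu\T+E)X$
and pair each term with $X''=-2RAX'$. For the first term, use \eqref{eq:adj} with $K=AX'W_1$, and then $G\Pi=X-Xuu\T$. The result is
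\[
\ip{\Pi X}{X''}_1=-\ip{AX}{X'}_1+\ip{T}{AX'}_1 .
\]
Finally $X'=Y+Z$, and $-\ip{AX}{Y}_1=\ip{R^{-1}Y}{Y}_1=\ip{Y}{\Gamma Y}_1$.
\end{IEEEproof}

\begin{remark}\label{rem:first}
Let $H$ be real symmetric and $\Gamma=I+E$ real symmetric and positive definite. For $R=G=(s+\Gamma-iH)^{-1}$ one has $2G^*\Gamma G=G+G^*$, so \eqref{eq:adj} and \eqref{eq:der} hold with $u=0$, $\Pi=I$ and $X=G$. The same proof, with $\tau=1$, shows that $F=\|G\|_W^2$ obeys
\begin{equation}\label{eq:rwa}
\tfrac12F''=2\|G'\|_W^2+\ip{G'}{EG'}_1-\ip{EGW_1}{G''} .
\end{equation}
We use this in the Appendix.
\end{remark}

In the last term of \eqref{eq:second}, both $T$ and $A$ are of order $g$, and $W_1$ can be made of order $g+\kappa$. Completing the square in $X'$ then leaves the square of the product of these three factors.

\begin{proposition}[Near convexity]\label{prop:convex}
Under Assumption~\ref{ass}, let
\[
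\vartheta=\frac{g+\kappa}{1+g\kappa},\qquad C_g=\frac{(3+g)^2}{(1-g)^4},\qquad \hat C_g=\frac{4}{(2-g)(1-g)^3}.
\]
All admissible $a$ and $\tilde a$ satisfy
\begin{equation}\label{eq:convex}
\V(\tilde a)\ge\V(a)+\nabla\V(a)\T(\tilde a-a)-\big[C_gg^4\vartheta^2+16g^2\zeta(\tilde a-a)\big]\V_0 .
\end{equation}
If $\kappa=0$, the square bracket may also be replaced by $\hat C_gg^4$.
\end{proposition}
\begin{IEEEproof}
By Taylor's formula, it suffices to bound $-\frac12\V''$ by the bracket along the segment. Choose
\[
\tau=\frac{(1+\vartheta)w_{\min}}{1+g}=\frac{(1-\vartheta)w_{\max}}{1-g}.
\]
Then $(1-\vartheta)W\le\tau\Gamma\le(1+\vartheta)W$, with $\vartheta\le1$ and $\tau\le2\bar w$. These matrices are diagonal, so
$|\ip{K_1}{K_2}_1|\le\vartheta\|K_1\|_W\|K_2\|_W$. Write $\zeta=\zeta(v)\le2$.

We first remove $Z$. By \eqref{eq:der},
\[
\ip{Y}{\Gamma Y}_1-\ip{AX}{Z}_1=\ip{X'}{\Gamma X'}_1+\ip{U\Gamma^{-1/2}AX}{\Gamma^{1/2}Z}_1-\ip{Z}{\Gamma Z}_1 .
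\]
By \eqref{eq:sizes} and \eqref{eq:sizes2}, the last two terms add up to at least $-8g^2\zeta$.

The terms of \eqref{eq:second} that are quadratic in $X'$ now read
\begin{equation}\label{eq:quad}
\|\Pi X'\|_W^2+\tau\|\Pi X'\|_\Gamma^2+\ip{X'}{\Gamma X'}_1
=\|\Pi X'\|_W^2+\|X'\|_W^2+\ip{X'}{EX'}_1-\tau\|u\T X'\|_\Gamma^2 .
\end{equation}
Differentiating \eqref{eq:uX} gives $u\T X'=-hu\T AG-hu\T E\Pi X'$. Transposing the first term and using \eqref{eq:energy}, we obtain
\[
\tau\|u\T X'\|_\Gamma^2\le2\tau\|\Gamma^{1/2}GAu\|^2+4g^2\|\Pi X'\|_W^2\le8g^2\zeta+\|\Pi X'\|_W^2 .
\]
Hence \eqref{eq:quad} is at least $(1-g)\|X'\|_W^2-8g^2\zeta$.

To bound $T$, note that $\Gamma^{1/2}(I-2R^*\Gamma)=-U^*\Gamma^{1/2}$. By \eqref{eq:U}, \eqref{eq:uX}, \eqref{eq:sizes} and \eqref{eq:sizes2},
\[
\|\Gamma^{1/2}T\|_W\le g+2g\frac{1+g}{1-g}=g\frac{3+g}{1-g}.
\]
With $y=\|X'\|_W$, the three estimates combine to
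\[
\tfrac12\V''\ge(1-g)y^2-\frac{2g^2\vartheta(3+g)}{(1-g)^{3/2}}\,y-16g^2\zeta\ge-C_gg^4\vartheta^2-16g^2\zeta .
\]

If $\kappa=0$, then $W=\tau I$ and $W_1=-\tau E$, and we use only \eqref{eq:input}. Let now $y=\|\Pi X'\|_W$. We have $\|\Pi X\|_W=\|G\Pi\|_W\le(1-g)^{-1/2}$ and $\|\Pi X''\|_W\le4gy/(1-g)$. Therefore
$\frac12\V''\ge(2-g)y^2-4g^2(1-g)^{-3/2}y\ge-\hat C_gg^4$.
\end{IEEEproof}

\section{Placement of inertia and primary control}\label{sec:opt}

Statements about running time refer to rational data. We begin with inertia, where the weak inhomogeneity assumption of~\cite[Theorem~1]{PJ} can be removed by an elementary argument. That inertia should follow the faults was observed for other measures in~\cite{PBD,TJ}.

\begin{theorem}\label{thm:inertia}
Let $\Gamma=\gamma I$ and $m_i=m(1+\mu r_i)$, with any $0<\mu<1$, $|r_i|\le1$ and $\sum_ir_i=0$. Then $\V$ has a unique minimizer, which is found in polynomial time as follows.
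\begin{enumerate}
\item Minimize $(\pi-p)\T L^\dagger(\pi-p)$ subject to $\sum_i\pi_i=1$ and $|N\pi_i-1|\le\mu$.
\item Set $m_i=Nm\pi_i$ and $d_i=\gamma m_i$.
\end{enumerate}
For equal, equiprobable faults, the global minimizer is the uniform distribution.
\end{theorem}
\begin{IEEEproof}
Expanding \eqref{eq:V0} gives $\sum_bp_b\varrho_b=(\pi-p)\T L^\dagger(\pi-p)+\sum_bp_bL^\dagger_{bb}-p\T L^\dagger p$. Since $L^\dagger$ is positive definite on vectors of zero sum, step 1 is a strictly convex quadratic program. Convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}. If $p$ is uniform, then $\pi=p$ is feasible and hence optimal.
\end{IEEEproof}

We turn to primary control. Let $\mathcal P$ be a nonempty polytope of admissible placements, given by linear inequalities, for instance the set of all of them. Define the \emph{loss} of $a\in\mathcal P$ as
\[
\ell(a)=\big[\V(a)-\min_{\mathcal P}\V\big]\big/\V_0 .
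\]
By Proposition~\ref{prop:bounds}, this is the relative error up to absolute constant factors. The sorting rule of~\cite[Theorem~2]{PJ} minimizes the linearization of $\V$ at $a=0$. The same proposition therefore bounds its loss by $640g^2$ on every network.

\begin{theorem}\label{thm:control}
Under Assumption~\ref{ass}, let $0<\varepsilon\le1$. Start from any $a\in\mathcal P$ and proceed as follows.
\begin{enumerate}
\item Compute the sensitivities $\nabla\V(a)$ at the current placement.
\item Find a vertex $\hat a$ of $\mathcal P$ that minimizes $\nabla\V(a)\T\hat a$.
\item If $\nabla\V(a)\T(a-\hat a)\le\varepsilon\V_0/2$, stop. Otherwise replace $a$ by $a+\varepsilon(\hat a-a)/320$ and return to step 1.
\end{enumerate}
(i) The iteration stops after $O(\varepsilon^{-2})$ rounds. If $\kappa=0$, its output has $\ell(a)\le\hat C_gg^4+\varepsilon$.

(ii) Let $k=\lceil400\chi/\varepsilon^2\rceil$. Cut $\mathcal P$ into cells by confining each $c_\alpha(a)$, $2\le\alpha\le\min(k+1,N)$, to one of $\lceil2\sqrt k\rceil$ equal subintervals of $[-1,1]$. Run the iteration in each nonempty cell and keep the best output. For arbitrary fault weights, this output satisfies
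\begin{equation}\label{eq:main}
\ell(a)\le C_g\,g^4\Big(\frac{g+\kappa}{1+g\kappa}\Big)^2+\varepsilon .
\end{equation}
The running time is at most $\lceil2\sqrt k\rceil^k$ times a polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:bounds}, $\frac12\V''\le80\V_0$. Each update thus lowers $\V$ by at least
$(\varepsilon^2/640-80\varepsilon^2/320^2)\V_0=\varepsilon^2\V_0/1280$,
so there are at most $5760/\varepsilon^2$ updates. At termination, $\nabla\V(a)\T(\tilde a-a)\ge-\varepsilon\V_0/2$ for every $\tilde a$ in the polytope being searched. The last statement of Proposition~\ref{prop:convex} gives (i).

For (ii), the coefficients $\bar w/(2\V_0\lambda_\alpha)$ in \eqref{eq:zeta} are nonincreasing and sum to $\chi$. Those with $\alpha>k+1$ are therefore at most $\chi/k$. Also $\sum_\alpha c_\alpha(v)^2\le\max_iv_i^2$. In particular the cells cover $\mathcal P$, and the difference $v$ of two points of one cell has
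\[
\zeta(v)^2\le\chi/k+4\chi/k\le\varepsilon^2/80<(\varepsilon/8)^2 .
\]
Apply \eqref{eq:convex} to a global minimizer $\tilde a$ and the output $a$ of its cell. Since $16g^2\zeta\le\varepsilon/2$, we get \eqref{eq:main}.

In bus coordinates, $\V$ and $\nabla\V$ are obtained from Lyapunov equations with rational coefficients. Step 2, and finding a starting point in a cell, are linear programs. The step size is fixed, so the iterates have polynomial bit length. The gap between $\varepsilon^2/80$ and $\varepsilon^2/64$ allows the spectral decomposition in \eqref{eq:zeta} to be replaced by a rational approximation, computed in polynomial time.
\end{IEEEproof}

Taking $\varepsilon=g^6$ gives a loss $O(g^6)$ when $\kappa=0$. Taking $\varepsilon=g^4$ gives a loss $O(g^4)$ for all weights. For fixed $g$ and bounded $\chi$, both take polynomial time. This includes every single fault of at least average severity. The next theorem shows that the order in \eqref{eq:main} is optimal, and that the dependence on $\chi$ cannot be dropped, unless ${\rm P}={\rm NP}$.

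\begin{theorem}\label{thm:hard}
There are absolute constants $c_0,g_0>0$ with the following property. Fix rational numbers $g\in(0,g_0]$ and $\kappa_0\in[0,1]$. Let the inertia be uniform and let $\mathcal P$ consist of all admissible placements. Then it is NP-hard to find a placement with

(a) $\ell(a)\le c_0g^4(g+\kappa_0)^2$, even on instances with $\kappa\le\kappa_0$ and $\chi\le4/3$;

(b) $\ell(a)\le c_0g^2$, on instances with a single fault and no restriction on $\chi$.
\end{theorem}
We prove this in the Appendix.

\begin{remark}
With uniform inertia and all placements allowed, step 2 is the sorting rule of~\cite{PJ}. For equal, equiprobable faults, part (i) of Theorem~\ref{thm:control} thus says that repeated sorting with small steps already improves the order from $g^2$ to $g^4$. The number of cells in part (ii) is bounded independently of $N$ for bounded $\chi$, but the bound is very large. That part is a complexity result and not a practical recipe.
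\end{remark}

\section{Solvable examples}\label{sec:ex}

Two small grids with $M=I$, $\gamma=1$ and $\chi=1$ show that sorting does lose order $g^2$ where Theorem~\ref{thm:control} does better.

Take two buses with $W=I$ and $a=(t,-t)$. In the eigenbasis of $L$, the nonzero row of $\Pi G$ is
\[
\frac{(-gt,\ s+1)}{s^3+2s^2+(1+\lambda_2-g^2t^2)s+\lambda_2},\qquad\text{so that}\qquad
\frac{\V}{\V_0}=\frac{\lambda_2+2+2g^2t^2}{\lambda_2+2-2g^2t^2}.
\]
The optimum is $t=0$, whereas sorting returns $t=\pm1$. For $g=0.1$ and small $\lambda_2$, its loss is about $2\times10^{-2}$. For the same $g$, on any network with $\kappa=0$, Theorem~\ref{thm:control} guarantees $2.9\times10^{-4}+\varepsilon$ in part (i) and $1.5\times10^{-5}+\varepsilon$ in part (ii).

Take next a triangle with $L=4\Pi$ and a single unit fault at bus 1. Sorting gives $|a_2-a_3|\ge1$. At $a=0$ and in the direction $(0,1,-1)$, the computation leading to \eqref{eq:f} below gives $\frac12\V''=\frac29g^2f(4)=2g^2/81$. By symmetry, the first derivative in this direction vanishes wherever $a_2=a_3$. Replacing $a_2$ and $a_3$ by their mean therefore lowers $\V$ by at least $g^2/162-O(g^3)$.

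\section{Conclusion}\label{sec:concl}

At fixed inertia and total damping, the frequency measure of~\cite{PJ} is close to convex in the damping ratios, with bounds that hold on all networks. Unless ${\rm P}={\rm NP}$, the best order of accuracy attainable in polynomial time, for small fixed $g$, is $g^6$ for uniform inertia with equal, equiprobable faults. It is $g^4$ for general weights with $\chi\le2$, and $g^2$ for an unrestricted single fault. We have not shown that $g^4$ is optimal within the subclass of single faults with bounded $\chi$. Nor have we treated the simultaneous placement of inertia and primary control, the subject of~\cite[Conjecture~1]{PJ}.

\appendix[Proof of Theorem~\ref{thm:hard}]

We use the following fact~\cite{BK,AK}. For some $\beta>0$, it is NP-hard to estimate within $\beta n$ the maximum cut size ${\rm mc}$ of a simple graph with $n$ vertices and maximum degree three. Let $\mathsf A$ be the adjacency matrix of such a graph and $\mathsf E$ its edge set. We may assume that $n$ exceeds any fixed constant. Below, $M=I$, $\gamma=1$, $\phi_\lambda=1/(s^2+s+\lambda)$, and $\epsilon$ is a small absolute rational constant. Constants in $O(\cdot)$ are absolute and do not depend on $\epsilon$.

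\subsection{Part (a)}

Let $g\le\epsilon^4$, $\tilde g=g+\kappa_0/4$ and $\Delta=1/(\epsilon^4g\tilde g)$.

\emph{1) The network.} There is one hub, and one cell of six buses for each vertex. A cell has four buses labeled $(p,q)\in\{\pm1\}^2$, a side bus and a leaf. Let $e,o,\hat e,\hat o$ be the orthonormal vectors supported on the first four buses, with components $1/2$, $p/2$, $q/2$ and $pq/2$. Let $c$ be the unit vector of the side bus, and put
\[
Q=ee\T+oo\T+cc\T,\qquad C=\tfrac35(cc\T-ee\T)-\tfrac45(ec\T+ce\T).
\]
Band 1 is the range of $I_n\otimes Q$. Band 2 is its orthogonal complement, spanned by the vectors $\hat e,\hat o$ and the leaves. On these bands define
\[
H_1=I_n\otimes(C+\Delta\,oo\T)-\epsilon\Delta\,\mathsf A\otimes Q,\qquad H_2=\tfrac\Delta2\,I_n\otimes\hat o\hat o\T ,
\]
and, for a large integer $\Omega$,
\[
\tilde L=(\Omega^2+\Omega H_1)\oplus(4\Omega^2+2\Omega H_2).
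\]
In bus coordinates $Q$ is entrywise nonnegative, while $C$ and $oo\T+\hat o\hat o\T$ have nonpositive off-diagonal entries. Hence $\tilde L$ has nonpositive off-diagonal entries. Its row sums are positive for large $\Omega$. Join each bus to the hub with weight equal to its row sum. This defines a connected Laplacian $L$ with principal submatrix $\tilde L$. Set $w_b=1-\kappa_0/4$ on the side buses and $w_b=1$ elsewhere. Then $\kappa\le\kappa_0$ and $\chi\le4/3$.

\emph{2) Reduction to two first-order systems.} This step is the usual rotating-wave limit. Let $\Gamma_k$ be the compression of $\Gamma$ to band $k$, and set
\[
F_k(a)=\|(s+\Gamma_k-iH_k)^{-1}\|_W^2,\qquad F=F_1+\tfrac14F_2 .
\]
We claim that $\Omega$ can be chosen, depending only on $\epsilon,g,\kappa_0$, so that for all large $n$ and all admissible $a$,
\begin{equation}\label{eq:limit}
|\Omega^2\V(a)-F(a)|\le\epsilon^8g^4\tilde g^2n .
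\end{equation}
Let $\tilde G=(s^2+s\Gamma+\tilde L)^{-1}$, with the hub deleted from $\Gamma$. For $\nu\neq0$, the Schur complement formula shows that $\Pi G-\tilde G\oplus0$ has rank at most two. For large $\Omega$ we have $\tilde L\ge I$, and so $\lambda_2\ge1$ by interlacing. Now $G=G|_{a=0}(I-ER)$ with $|I-ER|\le2$, and likewise for $\tilde G$. Both $|\Pi G|$ and $|\tilde G|$ are therefore at most $2\sup_{\lambda\ge1}|\phi_\lambda|\le2\min(2,1/|\nu|)$. It follows that $\|\Pi G-\tilde G\oplus0\|_W=O(1)$, whence $\V=\|\tilde G\|_W^2+O(\sqrt n)$.

Put $\nu=k\Omega+\xi/2$ with $|\xi|\le\Xi$, and let $\Omega\to\infty$. The band-$k$ block of $(k\Omega\,\tilde G)^{-1}$ tends to $i(i\xi+\Gamma_k-iH_k)$. The off-diagonal blocks stay bounded, and the other diagonal block is $\pm3\Omega/k$ plus a bounded matrix. Thus $k\Omega\,\tilde G\to-i(i\xi+\Gamma_k-iH_k)^{-1}\oplus0$ in operator norm, uniformly in $\xi$, $a$ and the graph.

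It remains to bound the tails. Each eigenvalue $\lambda$ of $\tilde L$ lies within $O(\Delta\Omega)$ of some $k^2\Omega^2$, and $|\phi_\lambda|\le2/\Omega$. The resolvent identity gives $|\tilde G|=O(\Delta)(|\phi_{\Omega^2}|+|\phi_{4\Omega^2}|)$. We have $\|k\Omega\,\phi_{k^2\Omega^2}\|^2=1/2$, and the window $|\xi|\le\Xi$ with its mirror image captures all but $O(1/\Xi)+o(1)$ of this. Frequencies outside the windows thus contribute $O(n\Delta^2)(1/\Xi+o(1))$ to $\Omega^2\|\tilde G\|_W^2$. The range $|\xi|>\Xi$ contributes $O(n/\Xi)$ to $F$ for large $\Xi$. Choosing $\Xi$, then $\Omega$, then $n$ large proves \eqref{eq:limit}.

\emph{3) Forcing the mean damping.} In cell $j$, let $x_j\pm\sigma_j$ be the mean of $a$ over the two buses with $p=\pm1$. Let $y_j$ and $z_j$ be its values at the side bus and the leaf. Then $|\sigma_j|\le1$ and $\Gamma_1=I+g(J+B+S)$, where
\[
J=I_n\otimes cc\T,\quad B=\diag(x)\otimes(ee\T+oo\T)+\diag(y-1)\otimes cc\T,\quad S=\diag(\sigma)\otimes(eo\T+oe\T).
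\]
Let $d^2=\tr B^2=\sum_j[2x_j^2+(1-y_j)^2]$. Let $a^0$ be the placement equal to $1$ on the side buses, $-1$ on the leaves and $0$ elsewhere.

Band 2 splits into $2\times2$ blocks and leaves. Solving their Lyapunov equations gives
\[
F_2=\sum_j\Big[\frac1{1+gx_j}\Big(1-\frac{16g^2\sigma_j^2}{16(1+gx_j)^2+\Delta^2}\Big)^{-1}+\frac1{2(1+gz_j)}\Big].
\]
Hence
\begin{equation}\label{eq:F2}
\tfrac14[F_2(a)-F_2(a^0)]\ge\sum_j\Big[-\frac{gx_j}4+\frac{g^2x_j^2}8-\frac{g(1+z_j)}{8(1-g)^2}\Big].
\end{equation}

At $a^0$, the propagator $e^{(iH_1-\Gamma_1)t}$ is the tensor product of the unitary $e^{-i\epsilon\Delta\mathsf At}$ and a single-cell propagator. In Duhamel's formula for the first derivative of $F_1$, the unitary factors cancel under the trace. The derivatives are thus those of an isolated cell. The reflection $o\to-o$ shows that those in $\sigma_j$ vanish. The linear term of $F_1$ at $a^0$ is therefore
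\[
-g\sum_j[\psi_xx_j+\psi_y(y_j-1)],
\]
with $\psi_x,\psi_y$ independent of $j$. For a cell with unit damping and resolvent $G$, \eqref{eq:adj} shows that the derivative along an orthogonal projector $A$ of rank $r$ is $-\|AG\|_W^2\in[-r/2,-3r/8]$. Adding $g\,cc\T$ to the damping changes it by $O(g)$. So, up to $O(g)$, we have $\psi_x\in[\frac34,1]$ and $\psi_y\in[\frac38,\frac12]$.

The budget reads $4\sum_jx_j=\sum_j(1-y_j)-\sum_j(1+z_j)-a_{\rm hub}$. Add the linear term of $F_1$ to \eqref{eq:F2} and eliminate $\sum_jx_j$. With $\psi=(\psi_x+\frac14)/4$, the coefficient of $g\sum_j(1-y_j)$ is $\psi_y-\psi\ge\frac1{16}-O(g)$. That of $g\sum_j(1+z_j)$ is at least $\frac18-O(g)$. Denoting by $\mathcal R$ the remainder of $F_1$ after its linear term, we conclude that
\begin{equation}\label{eq:force}
F(a)-F(a^0)\ge g^2d^2/40-1+\mathcal R .
\end{equation}
If $x=0$, $y=1$ and $z=-1$, we have instead $F(a)-F(a^0)=\mathcal R+O(g^2n/\Delta^2)$.

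\emph{4) The remainder.} In this step $G$ is the band-1 resolvent with $E=g(J+tV)$, where $V=B+S$, and $G_0=(s+1-iH_1)^{-1}$. The remainder $\mathcal R$ is the average of \eqref{eq:rwa} over $t\in[0,1]$ with density $2(1-t)$. Here $W_1=-(\tilde gJ+gtV)$. The sum of the first two terms of \eqref{eq:rwa} is nonnegative and $O(g^2\|GVG\|^2)$. The third term is
\begin{equation}\label{eq:third}
2g^3\big\langle(J+tV)G(\tilde gJ+gtV),\,GVGVG\big\rangle .
\end{equation}
In an eigenbasis of $H_1$ with eigenvalues $h_k$, we have $\|G_0SG_0\|^2=\sum_{k,l}|S_{kl}|^2/[4+(h_k-h_l)^2]$. The matrix $S$ only connects eigenvalues at distance at least $\Delta/2$. Since $G=(I-GE)G_0=G_0(I-EG)$ and $|G|\le2$, this gives
\[
\|GSG\|=O(\sqrt n/\Delta),\qquad \|GSG-G_0SG_0\|=O(g\sqrt n/\Delta),\qquad \|GB\|=\|BG\|=O(d).
\]

We simplify the inner product in \eqref{eq:third} in three steps. Its left entry has operator norm $O(\tilde g)$ at each frequency. Its right entry differs from $GSGSG$ by $(GB)G(BG)+(GB)(GSG)+(GSG)(BG)$. By the Cauchy--Schwarz inequality, replacing $V$ by $S$ on the right costs $\tilde g\,O(d^2+d\sqrt n/\Delta)$. Replacing it on the left then costs $\tilde g\,O(d\sqrt n/\Delta)$. Finally, replacing $G$ by $G_0$ changes the left entry by $O(g\tilde g\sqrt n)$ and the right entry by $O(g\sqrt n/\Delta)$ in norm, which costs $\tilde g\,O(gn/\Delta)$.

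In what remains, the terms with three factors $S$ vanish by the reflection $o\to-o$. The term with four factors is at most $g\|G_0^*SG_0\|\,\|G_0SG_0\|=O(gn/\Delta^2)$ in absolute value, because $G_0$ is normal. Thus \eqref{eq:third} equals
\begin{equation}\label{eq:third2}
2g^3\tilde g\,\big[\Phi+O(d^2+gn/\Delta+n/\Delta^2)\big],\qquad \Phi=\ip{JG_0J}{G_0SG_0SG_0}.
\end{equation}

Let $\mathsf a_j$ be the eigenvalues of $\mathsf A$, and $\hat\sigma_{jk}$ the entries of $\diag(\sigma)$ in a real orthonormal eigenbasis. Put $\rho=(s+1-iC)^{-1}$ on the span of $e$ and $c$. Shifting the frequency in each term gives
\[
\Phi=\sum_{j,k}\hat\sigma_{jk}^2\Big\langle\rho_{cc},\frac{\rho_{ce}^2}{s+1-i\delta_{jk}}\Big\rangle,\qquad \delta_{jk}=\Delta[1+\epsilon(\mathsf a_j-\mathsf a_k)].
\]
Since $C^2=I$ on that span,
\[
\rho_{cc}=\frac{4/5}{s+1-i}+\frac{1/5}{s+1+i},\qquad \rho_{ce}^2=-\frac{16/25}{[(s+1)^2+1]^2}.
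\]
For stable scalar $K$ one has $\ip{(s+1\mp i)^{-1}}{K}={\rm Re}\,K(1\pm i)$, and $\rho_{ce}^2(1\pm i)=\pm i/50$. Each inner product in the sum is therefore $-3/(250\delta_{jk})+O(\Delta^{-2})$. We symmetrize in $j,k$ and use
$\sum_{j,k}\hat\sigma_{jk}^2(\mathsf a_j-\mathsf a_k)^2=2\sum_{\{j,k\}\in\mathsf E}(\sigma_j-\sigma_k)^2$.
This yields
\begin{equation}\label{eq:Phi}
\Phi=-\frac3{250\Delta}\Big[|\sigma|^2+2\epsilon^2\sum_{\{j,k\}\in\mathsf E}(\sigma_j-\sigma_k)^2+O(\epsilon^4n)\Big].
\end{equation}

\emph{5) Reading off the cut.} The explicit part of the bracket in \eqref{eq:Phi} is convex. Its maximum on $[-1,1]^n$ is thus attained at a vertex and equals $n+8\epsilon^2{\rm mc}$. This value is reached by an admissible placement with $x=0$, $y=1$ and $z=-1$. There $d=0$, and the first two terms of \eqref{eq:rwa} are $O(g^2n/\Delta^2)$. For any placement, the error $O(g^3\tilde gd^2)$ in \eqref{eq:third2} is absorbed by the term $g^2d^2/40$ in \eqref{eq:force}. Inserting the value of $\Delta$ and using $g\le\epsilon^4$ and \eqref{eq:limit}, we obtain for large $n$
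\[
\Omega^2\min\V=F(a^0)-\tfrac3{125}\epsilon^4g^4\tilde g^2\big[n+8\epsilon^2{\rm mc}+O(\epsilon^4n)\big].
\]
Here $F(a^0)/n$ is a constant independent of the graph, and $\Omega^2\V_0=O(n)$. Evaluating $\V$ at a placement with loss at most $\epsilon^8g^4\tilde g^2$ therefore determines ${\rm mc}$ within $O(\epsilon^2n)$. For small $\epsilon$ this is below $\beta n$. Since $\tilde g\ge(g+\kappa_0)/4$, part (a) follows.

\subsection{Part (b)}

\emph{1) The network.} There are $N=3n$ buses. Class I has $n$ buses, one of which is the bus $b$ of a unit fault, so $W=e_be_b\T$. Class II has two buses $(j,\pm)$ for each vertex. Start from the complete graph with Laplacian $4\Pi$, and add the following lines:
\begin{itemize}
\item weight $N^2/n$ between any two buses of class I;
\item weight $(\Lambda-4)/2$ between $(j,+)$ and $(j,-)$, where $\Lambda>4$ is an absolute integer chosen below;
\item weight $\epsilon$ between $(j,\pm)$ and $(k,\mp)$ for each edge $\{j,k\}$.
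\end{itemize}
Let $a^0$ equal $1$ on class I and $-1/2$ on class II, so that $La^0=4a^0$. An admissible placement decomposes as $a=ta^0+\hat v+v$ with $|t|\le1$, where $\hat v$ and $v$ have zero sum and are supported on classes I and II, respectively. The class-constant vectors and these two zero-sum spaces are mutually orthogonal and invariant under $L$.

\emph{2) Expansion at $a=0$.} At this point $T=0$, and \eqref{eq:second} with $\tau=0$ reads
\[
\tfrac12\V''=\|\Pi(Y+Z)e_b\|^2+\|Ye_b\|^2-\ip{AXe_b}{Ze_b},\qquad A=g\diag(a).
\]
Up to errors of norm $O(1/N)$,
\[
Xe_b=\frac2N\phi_4\,a^0,\quad AXe_b=\frac gN\phi_4\,(2t\,a^0\circ a^0+2\hat v-v),\quad Ye_b=-sGAXe_b,\quad Ze_b=-\frac gNhGa .
\]
The contribution of $v$ to $\frac12\V''$ is thus $g^2N^{-2}v\T f(L)v$, where
\begin{align}
f(\lambda)&=\|(s\phi_4-h)\phi_\lambda\|^2+\|s\phi_4\phi_\lambda\|^2-\ip{\phi_4}{h\phi_\lambda}\nonumber\\
&=\frac1{\lambda(\lambda+2)}+\frac1{\lambda^2-6\lambda+24}\Big[2-\frac\lambda6-\frac{4(\lambda-3)}{3(\lambda+2)}\Big].\label{eq:f}
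\end{align}
To evaluate the integrals, use $h=s\phi_0$, $\phi_\lambda\phi_\mu=(\phi_\lambda-\phi_\mu)/(\mu-\lambda)$ and
\[
\ip{s\phi_\lambda}{s\phi_\mu}=\frac{\lambda+\mu}{(\lambda-\mu)^2+2(\lambda+\mu)},\qquad
\ip{\phi_\lambda}{s\phi_\mu}=\frac{\lambda-\mu}{(\lambda-\mu)^2+2(\lambda+\mu)} .
\]
The same formulas show that $\hat v$, which has eigenvalue $N^2+4$, contributes $O(N^{-3})$. The class-constant part contributes $c_2g^2t^2/N$ with an absolute constant $c_2$. The first derivative is $2\ip{Xe_b}{(Y+Z)e_b}=-(\frac18+\frac1{12})gt/N+O(N^{-3/2})$. Since $\V_0=O(1/N)$, Proposition~\ref{prop:bounds} gives
\begin{equation}\label{eq:model}
N[\V(a)-\V_0]=-\tfrac5{24}gt+g^2\big[c_2t^2+N^{-1}v\T f(L)v\big]+O(g^3+N^{-1/2}).
\end{equation}
We have $f(4)=1/9$, and $f(\lambda)\sim-1/(6\lambda)$ at infinity. As $f$ is rational, we can fix $\Lambda$ with $-f(4)<f(\Lambda)<0<f'(\Lambda)$.

\emph{3) Minimizing the explicit part of \eqref{eq:model}.} Replacing $(t,\hat v,v)$ by $(1,0,v/(2-t))$ preserves admissibility. It lowers the linear term by $\frac5{24}g(1-t)$ and changes the quadratic term by $O(g^2(1-t))$. For small $g$ we may therefore take $t=1$.

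Write $v_{j\pm}=x_j\pm\sigma_j$. Then $\sum_jx_j=0$ and $|\sigma_j|\le\frac12+x_j$. Let $\mathsf D$ be the degree matrix of the graph. The Laplacian acts on $x$ as $4+\epsilon(\mathsf D-\mathsf A)$ and on $\sigma$ as $\Lambda+\epsilon(\mathsf D+\mathsf A)$. With the slack $r=\sum_j[(\frac12+x_j)^2-\sigma_j^2]\ge0$, we get
\[
\tfrac12v\T f(L)v=\tfrac n4f(\Lambda)+[f(4)+f(\Lambda)+O(\epsilon)]\,|x|^2+|f(\Lambda)|\,r+\epsilon f'(\Lambda)\sum_{\{j,k\}\in\mathsf E}(\sigma_j+\sigma_k)^2+O(\epsilon^2n).
\]
The choices $x=0$, $\sigma\in\{\pm\frac12\}^n$ are admissible, and for them the last sum counts the uncut edges. Comparison with these choices shows that a minimizer has $|x|^2+r=O(\epsilon n)$. Since $\sum_j(\frac12+x_j-|\sigma_j|)^2\le r$, its $\sigma$ lies within $O(\sqrt{\epsilon n})$ of $\{\pm\frac12\}^n$. Hence
\[
\min\tfrac12v\T f(L)v=\tfrac n4f(\Lambda)+\epsilon f'(\Lambda)\big(|\mathsf E|-{\rm mc}\big)+O(\epsilon^{3/2}n).
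\]
Let $g\le\epsilon^2$ and let $n$ be large. By \eqref{eq:model}, evaluating $\V$ at a placement with loss at most $\epsilon^2g^2$ determines ${\rm mc}$ within $O(\sqrt\epsilon\,n)$. For small $\epsilon$ this is below $\beta n$, which proves (b). Both parts hold with $g_0=\epsilon^4$ and $c_0=\epsilon^8/16$. \hfill$\blacksquare$

\end{document}
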